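\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{metatheorem}[theorem]{Meta-Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\LP}{\mathrm{LP}_Q}
\newcommand{\Id}{\mathrm{Id}}

\title{Non-Asymptotic Fast Rates for Learning Stochastic Differential Equations: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the learning rate stated by Bonalli and Rudi for kernel-based identification of the drift and diffusion of a stochastic differential equation. We keep their hypotheses, data, density estimator, model class and parameters. A correction is unavoidable, because a counterexample shows that their theorem is false as stated. It becomes true when the Fokker-Planck residual is passed through the solution operator of the heat equation before its norm is taken, and the learning problem remains a convex quadratic program over the same cone. The same proof gives the stated precision for the unmodified estimator, with a larger sample.
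\end{abstract}

\section{Introduction}

Let $X$ solve the \emph{stochastic differential equation} (SDE) in $\R^n$
\begin{equation}\label{eq:sde}
\mathrm{d}X(t)=b(t,X(t))\,\mathrm{d}t+\sqrt{a(t,X(t))}\,\mathrm{d}W_t,\qquad t\in[0,T],
\end{equation}
with unknown drift $b$ and diffusion $a$. Given $N$ independent samples of $X(t)$ at each of $M$ equally spaced times, one wants coefficients whose SDE reproduces the densities $p(t,\cdot)$ of $X(t)$.

Bonalli and Rudi \cite{BR} proposed a finite-dimensional convex program for this task. Their main theorem, which concludes \cite[Section 5.3]{BR}, asserts an $L^2$ error of order $(MN)^{-2m/(n+2(2m+1))}$ up to a logarithm, where $m$ measures smoothness. We prove this rate by a short argument, after making a correction that the statement requires.

\subsection{Related Work}

We take from \cite{BR} the two-step scheme, the density estimator, the use of Pinelis' inequality, and the comparison of the minimizer with an interpolant of the true coefficients. The model for $a$, and its approximation through a square root, are also those of \cite{BR} and go back to \cite{MBR,MuBR}. The scheme is extended to controlled equations in \cite{BBR}, whose basic rate theorem assumes that the estimated densities are accurate in a Sobolev norm. Related plug-in estimators for elliptic inverse problems are studied in \cite{Wang}.

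Weakening a residual to avoid differentiating noisy data is a known idea. It underlies integral matching \cite{DK} and weak-form regression \cite{MB}, and it is applied to snapshot data in \cite{BBP,NM}. Treating a parabolic operator as an isomorphism between space-time Hilbert spaces is also classical \cite{LM,SS}. Our contribution is to combine these ideas into a proof of the rate in \cite{BR}. The counterexample rests on the attenuation bias of regression with noisy regressors \cite{Fuller} and on a standard change of measure.

\subsection{Outline and Contributions}

Write $\theta=(a,b)$, let $p_\theta$ be the corresponding densities, and write the Fokker-Planck equation as $F_\theta p_\theta=0$. The argument has two steps.

\medskip\noindent A. \textbf{Estimating the densities.} The estimator $\hp$ of \cite{BR} is the time interpolant of a single function, namely a low-pass version of $p$ plus disjoint bumps that carry the noise. One interpolation inequality therefore bounds the time discretization error and the noise together.

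\medskip\noindent B. \textbf{Fitting the coefficients.} Let $S$ be the solution operator of the heat equation with a source. We show that $\|SF_\theta\hp\|_{L^2}$ is equivalent to $\|\hp-p_\theta\|_{L^2}$, up to the error at time zero. The first quantity is convex in $\theta$, and the second is the one to be controlled. A single comparison of objective values then gives the rate.

\begin{metatheorem}
Adopt the hypotheses and parameters of \cite{BR} for precision $\varepsilon$ and confidence $1-\delta$. Consider the claim that, with probability at least $1-\delta$,
\[
\|p_{\hth}-p\|_{L^2}\le C\,\varepsilon\log\big(1/(\delta\varepsilon)\big)^{1/2}.
\]
\begin{enumerate}
\item It is true if $\hth$ is fitted with the residual $SF_\theta\hp$.
\item It is true with the residual $F_\theta\hp$ of \cite{BR} if $N$ is multiplied by $\varepsilon^{-2/m}$.
\item It is false in general if neither change is made.
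\end{enumerate}
\end{metatheorem}

The proof uses no result of \cite{BR}. One G\aa rding inequality replaces the Galerkin estimates, the elliptic regularity and the integro-differential uniqueness argument used there. We need neither bounds on individual interpolation weights nor an intermediate infinite-dimensional problem.

\subsection{Paper Organization}

Sections \ref{sec:notation} and \ref{sec:rkhs} state the classical tools. Section \ref{sec:fp} proves the parabolic estimates, and Section \ref{sec:learning} proves the main result, Theorem \ref{thm:main}. Sections \ref{sec:comp} and \ref{sec:concl} discuss computation and an open question. The counterexample, on which the main proof does not depend, is verified in Section \ref{sec:counter}.

\section{Notation and Preliminary Results}\label{sec:notation}

Fix integers $n,m\ge1$, reals $T,\alpha,R_*>0$, and a probability density $p_0\in H^{2m+1}(\R^n)$. For $k\in\mathbb Z$, the space $H^k=H^k(\R^n)$ has inner product $(u,v)_k=\langle u,(1-\Delta)^kv\rangle$ and norm $\|\cdot\|_k$, where $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing. We abbreviate $L^2(0,T;H^k)$ to $L^2H^k$, and likewise for other spaces in time. The norm of $L^2((0,T)\times\R^n)$ is $\|\cdot\|$, and
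\[
\W_k\triangleq L^2H^{k+1}\cap H^1H^{k-1}\subset C([0,T];H^k).
\]
As in \cite{BR}, let $d\triangleq2m+2+\lfloor n/2\rfloor$. For a pair $\theta=(a,b)$ with $a$ symmetric, set
\[
[\theta]\triangleq\|\theta-\theta_0\|_{H^d((0,T)\times\R^n)},\qquad\theta_0\triangleq(\alpha I,0).
\]
We call $\theta$ \emph{admissible} if $[\theta]<\infty$ and $a\succeq\frac\alpha2I$. Constants $C$ may depend on the data above, on the true coefficients, and on the cut-off and Hilbert norms fixed below. They never depend on $\varepsilon,\delta,M,N,R$, the kernel centers or the sample.

We use three standard facts on Sobolev spaces \cite{AF,RS}. Note that $d-\frac{n+1}2\ge2m+1$.
\begin{itemize}
\item[(S1)] On $(0,T)\times\R^n$, and on the product of $(0,T)$ with a ball, $H^d$ is an algebra and embeds in $C_b^{2m}$. On the latter domain, $\phi\circ u\in H^d$ if $u\in H^d$ and $\phi$ is smooth near the closure of the range of $u$.
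\item[(S2)] $\|uv\|_k\le C\|u\|_s\|v\|_k$ if $0\le k\le s$ and $s>n/2$.
\item[(S3)] If $u\in H^d((0,T)\times\R^n)$ and $0\le i<d$, then $\partial_t^iu\in L^2H^{d-i}\cap L^\infty H^{d-i-1}$.
\end{itemize}
We also use two classical theorems.

\begin{theorem}[Lions; see {\cite[Chapter 3]{LM}, \cite{SS}}]\label{thm:lions}
Let $k\in\mathbb Z$ and $c_1,C_1>0$. Let $\mathcal A(t):H^{k+1}\to H^{k-1}$ be weakly measurable in $t$, with norm at most $C_1$ and
\[
(\mathcal A(t)v,v)_k\le-c_1\|v\|_{k+1}^2+C_1\|v\|_k^2 .
\]
Then $u\mapsto(\partial_tu-\mathcal Au,u(0))$ is an isomorphism from $\W_k$ onto $L^2H^{k-1}\times H^k$, and its inverse is bounded in terms of $c_1,C_1,T$.
\end{theorem}

\begin{theorem}[{Pinelis \cite[Theorem 3.5]{Pinelis}}]\label{thm:pinelis}
The average of $N$ independent centered random vectors of norm at most $c$ in a separable Hilbert space has norm at most $c\sqrt{2\log(2/\delta)/N}$, with probability at least $1-\delta$.
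\end{theorem}

\section{Stochastic Differential and Fokker-Planck Equations}\label{sec:fp}

The generator and its adjoint, both linear in $\theta$, are
\[
L_\theta v=\tfrac12\sum_{i,j}a_{ij}\partial_{ij}v+b\cdot\nabla v,\qquad
L_\theta^*v=\tfrac12\sum_{i,j}\partial_{ij}(a_{ij}v)-\nabla\cdot(bv).
\]
We set $F_\theta\triangleq\partial_t-L_\theta^*$. Directly from the formula for $L^*_\theta$,
\begin{equation}\label{eq:Lbounds}
\|L_\theta^*u\|_{L^2H^{-2}}\le C\|\theta\|_{L^\infty}\|u\|,\qquad
\|L_\theta^*u\|\le C\|\theta\|_{W^{2,\infty}}\|u\|_{L^2H^2}.
\end{equation}

\subsection{Well-posedness and regularity}

\begin{lemma}\label{lem:iso}
Let $\theta$ be admissible with $[\theta]\le\Lambda$, and let $0\le k\le2m+1$. Theorem \ref{thm:lions} applies to $L_\theta$ on $\W_k$ and to $L_\theta^*$ on $\W_{-k}$, with constants that depend on $\theta$ only through $\Lambda$.
\end{lemma}

\begin{proof}
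Fix a time and write $L=L_\theta$. By (S1) the coefficients have $2m$ bounded derivatives. Since $|k-1|\le2m$, the operator $L:H^{k+1}\to H^{k-1}$ is bounded, and so is its adjoint $L^*:H^{-k+1}\to H^{-k-1}$.

Let $v\in C_c^\infty$. One integration by parts gives
\[
\langle Lv,v\rangle\le-\tfrac\alpha4\|v\|_1^2+C_\Lambda\|v\|_0\|v\|_1 .
\]
For $|\kappa|\le k$, the Leibniz rule gives
\[
|\langle\partial^\kappa Lv-L\partial^\kappa v,\partial^\kappa v\rangle|\le C_\Lambda\|v\|_k\|v\|_{k+1}.
\]
(If $2m+1$ derivatives fall on a coefficient, integrate one of them by parts and use $k\ge3$.) Now $(u,v)_k$ is a positive combination of the terms $\langle\partial^\kappa u,\partial^\kappa v\rangle$ with $|\kappa|\le k$. Summing and using Young's inequality, we get
\[
(Lv,v)_k\le-\tfrac\alpha8\|v\|_{k+1}^2+C_\Lambda\|v\|_k^2 ,
\]
which extends to $v\in H^{k+1}$ by density. This is also the inequality required for $L^*$. Indeed, $w=(1-\Delta)^kv$ satisfies $(L^*w,w)_{-k}=(Lv,v)_k$, $\|w\|_{-k+1}=\|v\|_{k+1}$ and $\|w\|_{-k}=\|v\|_k$.
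\end{proof}

For admissible $\theta$, the maps $b$ and $\sqrt a$ are Lipschitz, so \eqref{eq:sde} has a solution $X^\theta$, unique in law, with initial density $p_0$. A uniformly elliptic SDE with bounded Lipschitz coefficients has a transition density bounded by $C_\theta t^{-n/2}e^{-|x-y|^2/(C_\theta t)}$ \cite[Chapter 6, Sections 4--5]{Friedman}. By Young's convolution inequality, $X^\theta(t)$ thus has a density $p_\theta(t)$ that is bounded in $L^2$. It\^o's formula and \eqref{eq:Lbounds} then give
\[
F_\theta p_\theta=0,\qquad p_\theta\in\W_{-1},\qquad p_\theta(0)=p_0 .
\]

\begin{proposition}\label{prop:reg}
If $\theta$ is admissible, then $p_\theta\in\W_{2m+1}\cap H^{m+1}L^2$.
\end{proposition}

\begin{proof}
Write $u=p_\theta$. Lemma \ref{lem:iso} gives existence in $\W_0$ and uniqueness in $\W_{-1}$, so $u\in\W_0$. Expanding $L_\theta^*$,
\[
(\partial_t-L_\theta)u=\beta\cdot\nabla u+\gamma u,\qquad
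\beta_i=\sum_j\partial_ja_{ij}-2b_i,\quad\gamma=\tfrac12\sum_{i,j}\partial_{ij}a_{ij}-\nabla\cdot b .
\]
By (S3), $\beta\in L^\infty H^{d-2}$ and $\gamma\in L^2H^{d-2}$. Suppose $u\in\W_k$ with $0\le k\le2m$. Then $\nabla u\in L^2H^k$ and $u\in L^\infty H^k$, so the right-hand side lies in $L^2H^k$ by (S2). Existence in $\W_{k+1}$ and uniqueness in $\W_k$ give $u\in\W_{k+1}$. Hence $u\in\W_{2m+1}$.

Thus $\partial_t^ju\in L^2H^{2m+2-2j}$ for $j=0,1$. Suppose this holds up to some order $j$ with $1\le j\le m$. The time derivatives of $\theta-\theta_0$ of order at most $j$ lie in $L^\infty H^s$, where $s=d-j-1$ satisfies $s\ge2m+2-2j$ and $s>n/2$. By (S2), $\partial_t^j(\theta u)\in L^2H^{2m+2-2j}$. Therefore $\partial_t^{j+1}u=\partial_t^j(L_\theta^*u)\in L^2H^{2m-2j}$, and induction concludes the proof.
\end{proof}

\subsection{A residual that is equivalent to the error}

For $f\in L^2H^{-2}$, let $Sf\in\W_{-1}$ be the solution of $F_{\theta_0}g=f$ with $g(0)=0$, that is,
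\[
(Sf)(t)=\int_0^te^{(t-s)\alpha\Delta/2}f(s)\,\mathrm{d}s .
\]
It does not involve the unknown coefficients, and $\|Sf\|\le T\|f\|$.

\begin{proposition}\label{prop:equiv}
If $\theta$ is admissible, $[\theta]\le\Lambda$ and $u\in\W_{-1}$, then
\[
\|SF_\theta u\|\le C_\Lambda\big(\|u\|+\|u(0)\|_{-1}\big),\qquad
\|u\|\le C_\Lambda\big(\|SF_\theta u\|+\|u(0)\|_{-1}\big).
\]
\end{proposition}

\begin{proof}
Let $g=SF_\theta u$. From $F_{\theta_0}g=F_\theta u$ we obtain
\[
F_{\theta_0}(u-g)=L^*_{\theta-\theta_0}u,\qquad F_\theta(u-g)=L^*_{\theta-\theta_0}g .
\]
Apply Lemma \ref{lem:iso} on $\W_{-1}$ to each identity, and use \eqref{eq:Lbounds}. This gives
\[
\|u-g\|\le C_\Lambda\big(\min(\|u\|,\|g\|)+\|u(0)\|_{-1}\big),
\]
and both bounds follow from the triangle inequality.
\end{proof}

\section{Tools from RKHS Theory}\label{sec:rkhs}

Let $O\subset\R^s$ be a bounded Lipschitz domain and $r>s/2$ an integer. Give $H^r(O)$ any fixed equivalent Hilbert norm, with reproducing kernel $K$. Let $Z\subset\overline O$ be finite, with fill distance $h=\sup_{y\in O}\operatorname{dist}(y,Z)$. The \emph{kernel interpolant} $I_Zu$ is the orthogonal projection of $u$ onto the span of the functions $K(\cdot,z)$, $z\in Z$. It depends only on $u|_Z$, agrees with $u$ on $Z$, and satisfies $\|I_Zu\|_{H^r}\le\|u\|_{H^r}$.

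The inequality for Sobolev functions with scattered zeros \cite[Theorem 4.1]{ALT}, applied to $u-I_Zu$, states that for integers $j\ge0$,
\begin{align}
\|u-I_Zu\|_{H^j}&\le Ch^{r-j}\|u\|_{H^r}&&\text{if }j<r,\label{eq:zeros2}\\
\|u-I_Zu\|_{W^{j,\infty}}&\le Ch^{r-j-s/2}\|u\|_{H^r}&&\text{if }j<r-s/2.\label{eq:zerosinf}
\end{align}
The reference assumes that $h$ is small. For $h$ bounded below, both bounds follow from the Sobolev embedding.

\section{Learning Stochastic Differential Equations}\label{sec:learning}

We make the two assumptions of \cite{BR} on the true coefficients $\theta_*=(a_*,b_*)$, and write $p=p_{\theta_*}$.
\begin{itemize}
\item[$(A)$] $[\theta_*]<\infty$ and $a_*\succeq\alpha I$.
\item[$(B)$] $\theta_*(t,x)=\theta_0$ whenever $|x|>R_*$.
\end{itemize}

\subsection{Approximating the densities}

Let $t_\ell=T(\ell-1)/(M-1)$ for $\ell=1,\dots,M$. For each $\ell$ we observe independent samples $X_{\ell,1},\dots,X_{\ell,N}$ with density $p(t_\ell)$. The dependence between different times is arbitrary.

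Let $\rho_R$ be the function whose Fourier transform, with kernel $e^{-2\pi iz\cdot x}$, is the indicator of $\{|z|\le R\}$. Let $\Pi v=\rho_R*v$. By Plancherel's theorem, for $R\ge1$ and $k\le s$,
\begin{equation}\label{eq:lowpass}
\|\rho_R\|_0\le CR^{n/2},\qquad\|\Pi v\|_2\le CR^2\|v\|_0,\qquad\|v-\Pi v\|_k\le R^{k-s}\|v\|_s .
\end{equation}
The estimator $\hp$ of \cite{BR} is defined by letting $\hp(\cdot,x)$ be the kernel interpolant in $H^{m+1}(0,T)$ of the values
\[
\hp(t_\ell,x)=\frac1N\sum_{j=1}^N\rho_R(x-X_{\ell,j}),\qquad\ell=1,\dots,M .
\]
The next lemma allows any curve of sampling densities, so that it also serves in Section \ref{sec:counter}.

\begin{lemma}\label{lem:density}
Let $M\ge2$ and $R^2/8\le M\le R^2/2$. Suppose that the samples at time $t_\ell$ have density $q(t_\ell)$, where $q\in H^{m+1}L^2$. With probability at least $1-\delta$, the function $e=\hp-\Pi q$ satisfies
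\[
\|e\|+\|e(0)\|_0+R^{-2}\|e\|_{\W_1}\le C\big(R^{-2m-2}\|q\|_{H^{m+1}L^2}+\nu\big),\qquad
\nu\triangleq\sqrt{\frac{R^n\log(2M/\delta)}N}.
\]
\end{lemma}

\begin{proof}
Each $e(t_\ell)$ is an average of $N$ independent centered vectors of $L^2(\R^n)$ with norm at most $2\|\rho_R\|_0$. By Theorem \ref{thm:pinelis} and a union bound, $\max_\ell\|e(t_\ell)\|_0\le C\nu$ with probability at least $1-\delta$. This already bounds $e(0)$.

The time step $\tau=T/(M-1)$ is comparable to $R^{-2}$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$, and put
\[
w(t)=\sum_{\ell=1}^M\psi\big((t-t_\ell)/\tau\big)\,e(t_\ell).
\]
The summands have disjoint supports, so $\|w\|_{H^jL^2}\le CR^{2j}\nu$ for $0\le j\le m+1$. Since $\Pi q+w$ agrees with $\hp$ at every $t_\ell$, its interpolant is $\hp$. Apply \eqref{eq:zeros2} for almost every $x$, square, and integrate in $x$. For $j=0,1$ we get
\[
\|e-w\|_{H^jL^2}\le CR^{2j-2m-2}\|\Pi q+w\|_{H^{m+1}L^2}\le CR^{2j}\big(R^{-2m-2}\|q\|_{H^{m+1}L^2}+\nu\big).
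\]
The same bound therefore holds for $\|e\|_{H^jL^2}$. Finally $e=\Pi e$, so $\|e\|_{L^2H^2}\le CR^2\|e\|$.
\end{proof}

By Proposition \ref{prop:reg} we may take $q=p$. The last bound in \eqref{eq:lowpass} controls $p-\Pi p$, because $p\in\W_{2m+1}$ and $p_0\in H^{2m+1}$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:density}
\|\hp-p\|+\|\hp(0)-p_0\|_{-1}+R^{-2}\|\hp-p\|_{\W_1}\le C\big(R^{-2m-2}+\nu\big).
\end{equation}

\subsection{The finite-dimensional learning problem and its accuracy}

Let $D=(0,T)\times\{|x|<R_*+1\}$, and let $K$ be the kernel of $H^d(D)$. Choose centers $z_1,\dots,z_Q\in\overline D$ with fill distance $h_Q$, and set $\Phi(z)=\big(K(z,z_1)I\,|\cdots|\,K(z,z_Q)I\big)\in\R^{n\times Qn}$. Fix a smooth $\chi:\R^n\to[0,1]$ equal to $1$ for $|x|\le R_*$ and to $0$ for $|x|\ge R_*+1$. The model class of \cite{BR} is
\[
\Theta_Q\triangleq\Big\{\big(\chi\,\Phi A\Phi^\top+(1-\tfrac\chi2)\alpha I,\ \chi\,\Phi B\big):\ A\in\R^{Qn\times Qn},\ A\succeq0,\ B\in\R^{Qn}\Big\}.
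\]
Its elements are admissible by (S1).

\begin{lemma}\label{lem:approx}
If $h_Q\le1$, there is $\tth\in\Theta_Q$ with $[\tth]\le C$ and $\|\tth-\theta_*\|_{W^{2,\infty}}\le Ch_Q^{2m-1}$.
\end{lemma}

\begin{proof}
By $(A)$ and (S1), $\sigma=(a_*-\frac\alpha2I)^{1/2}$ lies in $H^d(D)$. By $(B)$,
\[
\theta_*=\big(\chi\,\sigma\sigma^\top+(1-\tfrac\chi2)\alpha I,\ \chi\,b_*\big).
\]
Define $\tth$ by replacing $\sigma$ and $b_*$ with their entrywise interpolants $\Phi V$ and $\Phi B$. Then $\tth\in\Theta_Q$, with $A=VV^\top$. Interpolation does not increase $H^d(D)$ norms, so $[\tth]\le C$ by (S1). The second bound follows from the product rule and \eqref{eq:zerosinf}, since $d-2-\frac{n+1}2\ge2m-1$.
\end{proof}

\begin{definition}
For $\lambda>0$ and $\Gamma\in\{S,\Id\}$, the learning problem is
\[
\LP(\Gamma)\qquad\min_{\theta\in\Theta_Q}\ J(\theta)\triangleq\|\Gamma F_\theta\hp\|^2+\lambda[\theta]^2 .
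\]
The problem studied in \cite{BR} is $\LP(\Id)$.
\end{definition}

Both problems have a unique solution, because $J$ is continuous and strongly convex and $\Theta_Q$ is finite-dimensional, convex and closed. To check closedness, let $G=\int_D\chi\Phi^\top\Phi$. Since $\chi\Phi$ vanishes on $\ker G$, we may assume that $A$ does too. For such $A\succeq0$, the quantity $\int_D\operatorname{tr}(\chi\Phi A\Phi^\top)=\operatorname{tr}(AG)$ controls the norm of $A$.

We can now prove the main result. The restriction on $\varepsilon$ only ensures $M\ge2$, without which the time grid is undefined.

\begin{theorem}\label{thm:main}
Assume $(A)$ and $(B)$. Let $0<\delta<1$ and $0<\varepsilon\le6^{-m}$. Put $\eta=\varepsilon\log(1/(\delta\varepsilon))^{1/2}$ and choose
\[
R=\varepsilon^{-1/(2m)},\qquad M=\varepsilon^{-1/m}/4,\qquad\lambda=\eta^2,\qquad h_Q\le\min\big(1,\eta^{1/(2m-1)}\big).
\]
Suppose that one of the following holds, with $M$ and $N$ rounded to the closest integers (upwards in a tie):
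\begin{enumerate}
\item[(i)] $N=\varepsilon^{-2-n/(2m)}$ and $\hth$ solves $\LP(S)$;
\item[(ii)] $N=\varepsilon^{-2-(n+4)/(2m)}$ and $\hth$ solves $\LP(\Id)$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|p-p_{\hth}\|\le C\eta ,
\end{equation}
and for every $f\in L^2((0,T)\times\R^n)$, with expectations taken at fixed $\hth$,
\begin{equation}\label{eq:obs}
\left|\,\mathbb E\int_0^Tf(t,X^{\theta_*}(t))\,\mathrm{d}t-\mathbb E\int_0^Tf(t,X^{\hth}(t))\,\mathrm{d}t\,\right|\le C\eta\,\|f\| .
\end{equation}
In case (i), whose parameters are those of \cite{BR}, we have
\[
\eta\le C\log(MN/\delta)^{1/2}\,(MN)^{-\frac{2m}{n+2(2m+1)}}.
\]
\end{theorem}

\begin{proof}
Since $R^2\ge6$, the hypotheses of Lemma \ref{lem:density} hold, and we work on the event \eqref{eq:density}. We have $R^{-2m}=\varepsilon\le\eta$ and $2M\le1/\varepsilon$. The right-hand side of \eqref{eq:density} is therefore at most $C\eta$ in case (i), and at most $CR^{-2}\eta$ in case (ii).

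\medskip\noindent\textbf{1) The minimum is small.} Take $\tth$ from Lemma \ref{lem:approx}. Since $F_{\theta_*}p=0$,
\[
F_{\tth}\,\hp=F_{\tth}(\hp-p)-L^*_{\tth-\theta_*}p .
\]
By \eqref{eq:Lbounds}, the last term has norm at most $Ch_Q^{2m-1}\le C\eta$. In case (i), Proposition \ref{prop:equiv} gives $\|SF_{\tth}(\hp-p)\|\le C\eta$. In case (ii), \eqref{eq:Lbounds} gives $\|F_{\tth}(\hp-p)\|\le C\|\hp-p\|_{\W_1}\le C\eta$. In both cases $J(\hth)\le J(\tth)\le C\eta^2$. As $\lambda=\eta^2$ and $S$ is bounded, it follows that
\[
[\hth]\le C,\qquad\|SF_{\hth}\,\hp\|\le C\eta .
\]

\noindent\textbf{2) The error is small.} Since $F_{\hth}\,p_{\hth}=0$, Proposition \ref{prop:equiv} with $u=\hp-p_{\hth}$ gives
\[
\|\hp-p_{\hth}\|\le C\big(\|SF_{\hth}\,\hp\|+\|\hp(0)-p_0\|_{-1}\big)\le C\eta .
\]
Together with \eqref{eq:density}, this proves \eqref{eq:rate}. The difference in \eqref{eq:obs} equals $\iint f\,(p-p_{\hth})$, so \eqref{eq:obs} follows from the Cauchy-Schwarz inequality. The last claim holds because $\varepsilon^{-1}\le MN\le\varepsilon^{-(n+4m+2)/(2m)}$ in case (i).
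\end{proof}

The factor $\|f\|$ in \eqref{eq:obs} is not displayed in \cite{BR}, but homogeneity forces it.

\begin{remark}[A faster rate]
Case (i) needs only $R^{-2m-2}\le\varepsilon$. For $\varepsilon\le6^{-m-1}$, the same proof thus works with $R=\varepsilon^{-1/(2m+2)}$, $M=R^2/4$ and $N=\varepsilon^{-2}R^n$. This improves the exponent of $MN$ from $\frac{2m}{n+4m+2}$ to $\frac{2m+2}{n+4m+6}$.
\end{remark}

\subsection{Why a correction is needed}

The theorem of \cite{BR} asserts \eqref{eq:rate} for $\LP(\Id)$ with the sample size of case (i). Its constant is independent of $\varepsilon$ and $\delta$, and its probability refers to the product law under which all $MN$ samples are independent. That assertion fails even for a Brownian motion.

\begin{proposition}\label{prop:counter}
Let $n=1$, $m\ge2$, $T=R_*=1$, $\alpha=2$, $\theta_*=(2,0)$ and $p_0(x)=x^2e^{-x^2/2}/\sqrt{2\pi}$. Let all samples be independent. Take the parameters of Theorem \ref{thm:main}(i), with any choice of centers, but let $\hth$ solve $\LP(\Id)$. Then there is no constant $C_0$ such that
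\[
\mathbb P\big(\|p-p_{\hth}\|\le C_0\eta\big)\ge1-\delta\qquad\text{for all small }\varepsilon,\delta>0 .
\]
\end{proposition}

The proof is in Section \ref{sec:counter}. The discrepancy comes from the density bound in \cite[Section 5.1]{BR}, which controls the squared $\W_1$ error with a stochastic term of order $\nu^2$. Two space derivatives cost a further factor $R^4$. Indeed, with $\mathcal F$ the Fourier transform, for large $R$,
\begin{equation}\label{eq:variance}
\mathbb E\|\hp(t_\ell)-\Pi p(t_\ell)\|_2^2=\frac1N\int_{|z|\le R}(1+4\pi^2|z|^2)^2\big(1-|\mathcal Fp(t_\ell,z)|^2\big)\,\mathrm{d}z\asymp\frac{R^{n+4}}N .
\end{equation}
Case (ii) pays for this factor with more samples, and case (i) avoids it.

\section{Computational Considerations}\label{sec:comp}

The residual $F_\theta\hp$ has the form $f_0+\sum_iy_if_i$, where $y$ lists the entries of $(A,B)$ and the functions $f_i$ are computed from the data. Hence $\LP(S)$ and $\LP(\Id)$ both minimize a convex quadratic function of the same variables under the single constraint $A\succeq0$. Only the Gram matrix changes. With $\mu=2\pi^2\alpha|z|^2$, its entries for $\LP(S)$ are
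\[
\iint Sf_i\,Sf_j=\int_{\R^n}\int_0^T\!\!\int_0^T\mathcal Ff_i(s,z)\,\overline{\mathcal Ff_j(s',z)}\ \frac{e^{-\mu|s-s'|}-e^{-\mu(2T-s-s')}}{2\mu}\,\mathrm{d}s\,\mathrm{d}s'\,\mathrm{d}z .
\]
No equation with variable coefficients has to be solved. We do not analyze the cost of evaluating these integrals.

\section{Conclusion and Perspectives}\label{sec:concl}

Once the residual is measured in a norm equivalent to the error, the rate stated in \cite{BR} follows from a G\aa rding inequality, an elementary density estimate and one comparison of objective values.

Our counterexample lets $\delta$ decay exponentially in a power of $1/\varepsilon$, a regime covered both by the statement in \cite{BR} and by Theorem \ref{thm:main}. We do not decide whether $\LP(\Id)$ attains \eqref{eq:rate} with the original sample size when $\delta$ is held fixed. By \eqref{eq:variance}, the argument of \cite{BR} does not settle this question either.

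\section{Details on the Counterexample}\label{sec:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Here $\partial_tp=\partial_x^2p$, so $p$ is a smooth curve of even Schwartz functions. Near the origin,
\begin{equation}\label{eq:taylor}
\sqrt{2\pi}\,p(t,x)=P(t,x)+O(t^2+x^4),\qquad P(t,x)\triangleq x^2+2t .
\end{equation}
Let $R\to\infty$, with $\varepsilon=R^{-2m}$ and $\delta=\varepsilon^{-1}\exp(-\varepsilon^{-2}R^{-2/5})$. Then $\eta=R^{-1/5}$ and $MN\le\varepsilon^{-2}R^3$. Suppose that the event $E=\{\|p-p_{\hth}\|\le C_0\eta\}$ has probability at least $1-\delta$ for all large $R$. We show that a small oscillation in the data drives the fitted diffusion to its lower bound, and that the drift cannot compensate where $p$ vanishes.

\medskip\noindent\textbf{1) An oscillating data set in $E$.} Put $q=p\,(1+R^{-7/4}\sin Rx)$. Since $p(t)$ is even, $q(t)$ is a probability density and $\int q(t)^2/p(t)\le1+R^{-7/2}$. Let $\mathbb Q$ be the law of independent samples drawn from $q$ instead of $p$. By the Cauchy-Schwarz inequality,
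\[
\mathbb Q(E^c)^2\le\delta\,(1+R^{-7/2})^{MN}\le\delta\exp(\varepsilon^{-2}R^{-1/2})\longrightarrow0 .
\]
By Lemma \ref{lem:density} and $m\ge2$, with $\mathbb Q$-probability at least $1/2$,
\[
\|\hp-\Pi q\|_{\W_1}\le CR^{2-2m}\sqrt{\log R}\le C/R .
\]
Moreover $\|q-\Pi q\|_{\W_1}\le C/R$. Indeed, $\mathcal Fq$ is a combination of translates of the Schwartz function $\mathcal Fp$ by $0$ and $\pm R/(2\pi)$, and these points are at distance at least $R/2$ from $\{|z|>R\}$. So for each large $R$ we can fix a data set in $E$ with $\|\hp-q\|_{\W_1}\le C/R$. The rest of the proof is deterministic.

\medskip\noindent\textbf{2) The fitted diffusion collapses.} For $\theta=(a,b)\in\Theta_Q$, the product rule and (S1) give, with a remainder measured in $L^2$,
\[
F_\theta\hp=F_\theta p+\tfrac12R^{1/4}\,a\,p\sin Rx+O\big(R^{-3/4}(1+[\theta])\big).
\]
Take the squared norm and write $\sin^2Rx=\frac12(1-\cos2Rx)$. Integrating the two oscillatory terms by parts once in $x$, we get
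\[
\|F_\theta\hp\|^2=\|F_\theta p\|^2+\tfrac18R^{1/2}\|ap\|^2+O\big(R^{-1/2}(1+[\theta]^2)\big).
\]
The choice $A=0$, $B=0$ gives the pair $(\underline a,0)\in\Theta_Q$, where $\underline a=2-\chi$. The minimizer $\hth=(\widehat a,\widehat b)$ satisfies $\widehat a\ge\underline a>0$, so $\widehat a^2-\underline a^2\ge(\widehat a-\underline a)^2$. Thus $J(\hth)\le J(\underline a,0)$ yields
\[
\eta^2[\hth]^2+\tfrac18R^{1/2}\|(\widehat a-\underline a)p\|^2\le C+CR^{-1/2}[\hth]^2 .
\]
Since $R^{-1/2}=o(\eta^2)$, we conclude that
\begin{equation}\label{eq:collapse}
[\hth]\le C/\eta,\qquad\|(\widehat a-\underline a)p\|\le CR^{-1/4}\le C\eta .
\end{equation}

\noindent\textbf{3) The drift cannot compensate.} Let $r=\eta^{1/4}$. On $U=(0,1)\times(-1,1)$, define
\[
(p_r,u_r)(t,x)=\sqrt{2\pi}\,r^{-2}\,(p,p_{\hth})(r^2t,rx),\qquad(a_r,b_r)(t,x)=(\widehat a,\,r\widehat b)(r^2t,rx).
\]
Then $\partial_tu_r=\frac12\partial_x^2(a_ru_r)-\partial_x(b_ru_r)$ in $U$. Since $\underline a=1$ for $|x|\le1$, the event $E$ and \eqref{eq:collapse} give
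\[
\|u_r-p_r\|_{L^2(U)}+\|(a_r-1)p_r\|_{L^2(U)}\le Cr^{-7/2}\eta=Cr^{1/2}.
\]
By \eqref{eq:taylor}, $p_r\to P$ uniformly, and $P>0$ in $U$. Hence $u_r\to P$ in $L^2(U)$ and $a_r\to1$ in $L^2_{\mathrm{loc}}(U)$. In the sense of distributions, therefore,
\[
\partial_x(b_ru_r)\longrightarrow\tfrac12\partial_x^2P-\partial_tP=-1 .
\]

By (S1), $2m\ge4$ and \eqref{eq:collapse}, the fourth derivatives of $b_r$ are $O(r^5/\eta)=O(r)$. So $b_r$ is uniformly within $O(r)$ of its cubic Taylor polynomial $\varphi_r$ at the origin, and $\partial_x(\varphi_ru_r)\to-1$ as well. Put $s_r=(1+\|\varphi_r\|_{L^\infty(U)})^{-1}$. Along a subsequence, $(s_r,s_r\varphi_r)$ converges to a pair $(s,\varphi)$, where $\varphi$ is a polynomial and $s+\|\varphi\|_{L^\infty(U)}=1$. In the limit we obtain the polynomial identity
\[
\partial_x(\varphi P)=-s .
\]
Both $P$ and $\partial_xP$ vanish at the origin, so $s=0$. Then $\varphi P$ does not depend on $x$. Since $P$ has degree two in $x$, this forces $\varphi=0$, which contradicts $s+\|\varphi\|_{L^\infty(U)}=1$.
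\end{proof}

\end{document}
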